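# Bidirectional Reciprocity: The Price of Sharing One Hidden Layer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what the forward pass of a bidirectional neural network reveals about its backward pass. The answer for three-layer logistic networks with shared weights and hidden biases is a single matrix. The Jacobians of the two passes at the origin are transposes of each other. We prove that this reciprocity law is the only obstruction to smooth approximation. Extra neurons can reshape the rest of the backward pass while they leave the forward pass exactly unchanged. We then find the cost of violating the law when the weights are bounded. The best uniform error with $J$ hidden neurons is $(c+o(1))/\ln J$ for every pair of continuously differentiable targets on centered balls. The constant $c$ is explicit. It vanishes just when the targets obey reciprocity. An invertible linear map and its inverse therefore need $\exp\Theta(1/\varepsilon)$ hidden neurons for accuracy $\varepsilon$ unless the map is orthogonal. A second hidden layer reduces this count to a power of $\ln(1/\varepsilon)$.**

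***Index Terms*—Bernstein inequality, bidirectional backpropagation, depth separation, function approximation, reciprocity, tied weights.**

## I. BIDIRECTIONAL RECIPROCITY

We determine how the two passes of a three-layer bidirectional network constrain each other. Adigun and Kosko [1] introduced bidirectional backpropagation (B-BP) to train such networks. Their networks extend bidirectional associative memories [2] with hidden neurons. One set of weights and hidden biases defines both a forward map $F$ and a backward map $G$.

Suppose that we know $F$ at every input. What do we then know about $G$?

Theorem 1 observes that we know one matrix: $DG(0)=DF(0)^T$. We call this identity *reciprocity*. It implies that no three-layer network exactly represents the doubling map $f(x)=2x$ together with its inverse. The slopes $2$ and $1/2$ disagree.

Theorem 2 gives a converse. We can add neurons that cancel exactly in the forward direction and that steer the backward pass toward any network with the right Jacobian at the origin. The overhead is polylogarithmic.

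A constraint on one derivative at one point may seem harmless for uniform approximation. It is harmless in the qualitative sense. Corollary 2 shows that these networks uniformly approximate every pair of continuous maps. This settles the existence part of the question about uniform approximation in [1].

But the constraint controls the rate. Theorem 3 is our main result. It shows that the best uniform error $\varepsilon_J$ with $J$ hidden neurons and bounded weights obeys

$$\lim_{J\to\infty}\varepsilon_J\ln J=\big\|Df(0)-Dg(0)^T\big\|_* \tag{1}$$

for all $C^1$ targets $f$ and $g$ on centered balls. The norm is explicit and involves Gauss's arithmetic–geometric mean. Theorem 4 finds the order of the best joint squared error. That is the quantity that double-regression B-BP minimizes.

Theorem 5 shows that a second hidden layer removes the obstruction. Table I lists the consequences for linear maps.

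**TABLE I. Hidden Neurons for Approximating $x\mapsto Ax$ and Its Inverse Within $\varepsilon$ Using Bounded Weights**

| Architecture | Invertible matrix $A$ | Hidden neurons |
|---|---|---|
| Two separate three-layer networks | any | $O(\ln^2(1/\varepsilon))$ |
| Bidirectional with one hidden layer | orthogonal | $O(\ln^6(1/\varepsilon))$ |
| Bidirectional with one hidden layer | not orthogonal | $\exp\Theta(1/\varepsilon)$ |
| Bidirectional with two hidden layers | any | $O(\ln^8(1/\varepsilon))$ |

These results differ from the classical approximation theorems [3], [4] and their bounded-weight versions [5]. Those theorems control only one pass. We know of no earlier approximation rate for both passes. Tied weights do have known symmetries. Kamyshanska and Memisevic [6] used the fact that a tied autoencoder defines a gradient field. Vu *et al.* [7] showed that mechanical reciprocity limits what linear elastic networks can learn. The symmetry here holds at a single point and slows approximation without preventing it. Pontes-Filho and Liwicki [8] gave each direction its own biases. Section IV shows that this variant avoids the obstruction. The depth separation of Eldan and Shamir [9] grows with the dimension. Ours already occurs for a linear function of one variable.

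The proofs borrow three ideas. Differentiating a neuron with respect to its weight comes from [10], [11]. Building networks from integral formulas comes from [12]. Hale and Trefethen [13] used the conformal map between an ellipse and a strip in numerical quadrature.

## II. THE RECIPROCITY LAW AND ITS CONVERSE

This section defines the networks and then isolates the link between their two passes.

The network has $I$ input neurons and $K$ output neurons with identity activations. Its $J$ hidden neurons use the bipolar logistic

$$\sigma(s)=\frac{2}{1+e^{-s}}-1=\tanh(s/2).$$

This function is analytic for $|\operatorname{Im}s|<\pi$ and bounded on each narrower strip. It obeys $|\sigma(s)|\le1$ for $|\operatorname{Im}s|\le\pi/2$.

A hidden neuron is a triple $(w,b,u)\in\mathbb R^I\times\mathbb R\times\mathbb R^K$. The two passes are

$$F(x)=b^y+\sum_{j=1}^J u_j\,\sigma(w_j\cdot x+b_j) \tag{2}$$

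$$G(y)=b^x+\sum_{j=1}^J w_j\,\sigma(u_j\cdot y+b_j). \tag{3}$$

This is the double-regression architecture of [1]. Both passes use the same hidden bias as they do in [1, eqs. (2) and (6)]. Binary logistic neurons merely halve both sums and shift the visible biases.

Fix $R>0$. All networks obey the Euclidean weight bounds $|w_j|\le R$ and $|u_j|\le R$ unless we say otherwise. Biases are unrestricted. A *unidirectional network* is a map of the form (2) alone or (3) alone with these bounds. It is *scalar* if it has one input and one output.

The domains $X\subset\mathbb R^I$ and $Y\subset\mathbb R^K$ are compact and contain the origin in their interiors. Write $\|h\|_X$ for the largest absolute value of any coordinate of $h$ on $X$. Approximation in $C^\ell(X)$ means uniform approximation on $X$ of all partial derivatives through order $\ell$. We take the targets $f:\mathbb R^I\to\mathbb R^K$ and $g:\mathbb R^K\to\mathbb R^I$ to be defined everywhere. They need not be mutual inverses. The *reciprocity defect* of differentiable targets is

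$$\Delta=Df(0)-Dg(0)^T.$$

Implied constants may depend on $R$, the domains, the order $\ell$, and the targets $f$ and $g$.

*Theorem 1 (Bidirectional Reciprocity):* Every network (2)–(3) obeys $DF(0)=DG(0)^T$ whatever the size of its weights.

*Proof:* Both matrices equal $\sum_j\sigma'(b_j)\,u_jw_j^T$. ■

So exact representation of $f$ and $f^{-1}$ near a fixed point $f(0)=0$ forces $Df(0)$ to be orthogonal. The same conclusion holds for ReLU neurons if $f$ and $f^{-1}$ are differentiable. Use symmetric difference quotients and replace $\sigma'(b_j)$ with the mean of the two one-sided derivatives.

We use three classical facts from approximation theory [14], [15]. Let $T_j$ be the $j$th Chebyshev polynomial. Let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ and semiaxis sum $\rho>1$.

* **(F1)** A real polynomial $p$ of degree at most $m$ obeys Markov's inequality $\|p'\|_{[0,1]}\le2m^2\|p\|_{[0,1]}$ and Bernstein's inequality $|p'(0)|\le m\|p\|_{[-1,1]}$.
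* **(F2)** The $j$th Chebyshev coefficient of a function is at most $2M\rho^{-j}$ in modulus if the function is analytic and bounded by $M$ in $\mathcal E_\rho$.
* **(F3)** The de la Vallée Poussin means of a periodic $C^\ell$ function are trigonometric polynomials of degree at most $2m$ in each variable. They converge to the function in $C^\ell$. Their uniform error is $o(m^{-\ell})$ by Jackson's theorem.

The converse of Theorem 1 needs a differentiation rule with equally spaced nodes and small coefficients.

*Lemma 1 (Differentiation Rule):* Let $d\ge1$ be an integer and put $q=2d^2$. There are real numbers $c_0,\dots,c_q$ with $\sum_i|c_i|\le4d^2$ and $\sum_i ic_i=q$ such that

$$e_b(s)=\sum_{i=0}^q c_i\,\sigma(is/q+b)-\sigma'(b)s \tag{4}$$

is $O(e^{-\gamma d})$ in $C^\ell[-a,a]$ for each fixed $a$ and $\ell$. The bound and the constant $\gamma=\gamma(a)>0$ do not depend on the real number $b$. Also $e_b'(0)=0$.

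*Proof:* Let $p$ have degree at most $d$. Each point of $[0,1]$ lies within $1/(4d^2)$ of a node $i/q$. Markov's inequality thus gives $\|p\|_{[0,1]}\le2\max_i|p(i/q)|$. It then gives $|p'(0)|\le4d^2\max_i|p(i/q)|$. The Hahn–Banach theorem supplies coefficients with $\sum_i|c_i|\le4d^2$ and

$$p'(0)=\sum_i c_i\,p(i/q) \tag{5}$$

for all such $p$. The case $p(t)=t$ shows that $\sum_i ic_i=q$. So $e_b'(0)=0$.

Let $s$ range over a thin complex neighborhood of $[-a,a]$. Let $t$ range over a thin ellipse with foci $0$ and $1$. We can arrange that $|\operatorname{Im}(ts)|\le\pi/2$. Then $|\sigma(ts+b)|\le1$. Fact (F2) shows that the degree-$d$ Chebyshev truncation of $t\mapsto\sigma(ts+b)$ has exponentially small error in $C^1[0,1]$. Rule (5) is exact on the truncation. The derivative at $t=0$ is $\sigma'(b)s$. So $e_b(s)=O(e^{-\gamma d})$ throughout the complex neighborhood. Cauchy's estimates bound the derivatives in $s$. ■

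The next lemma builds a group of neurons that transmits in only one direction.

*Lemma 2 (One-Way Groups):* Let $(w,b,u)$ be any triple. There is a group of $O(d^4)$ neurons whose backward contribution is identically zero and whose forward contribution is

$$u\,\big[\sigma(w\cdot x+b)-\sigma'(b)\,w\cdot x-e_b(w\cdot x)\big]. \tag{6}$$

Their input weights have length at most $|w|$. Their output weights have length at most $|u|$. The mirror statement holds with the two directions exchanged.

*Proof:* Put $a_i=-c_i$ for $i<q$ and $a_q=1-c_q$. Then $\sum_i ia_i=0$. Split each nonzero $a_i$ into $\lceil|a_i|\rceil$ equal parts. Use for each part $\alpha$

$$\text{one neuron }(iw/q,\ b,\ \alpha u)\quad\text{and}\quad i\text{ copies of }(-w/q,\ b,\ \alpha u).$$

These $i+1$ neurons have the same backward activation $\sigma(\alpha u\cdot y+b)$. Their input weights sum to zero. So their backward contribution vanishes.

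The forward contribution of the whole group is

$$u\sum_i a_i\,\sigma(i\,w\cdot x/q+b)+u\Big(\sum_i ia_i\Big)\sigma(-w\cdot x/q+b).$$

The second term is zero. The first term equals (6) by (4). The group has at most $(q+1)\sum_i\lceil|a_i|\rceil=O(d^4)$ neurons. ■

*Theorem 2 (Converse of Reciprocity):* Let $(F,G)$ be a bidirectional network. Let $G_0$ be a unidirectional network with $DG_0(0)=DF(0)^T$. Suppose that they have $N\ge1$ hidden neurons in total and that $0<\varepsilon<1/2$. Then we can add $O(N\ln^4(N/\varepsilon))$ neurons and reset $b^x$ so that the forward pass remains exactly $F$ and the backward pass lies within $\varepsilon$ of $G_0$ in $C^\ell(Y)$.

*Proof:* The difference $G_0-G$ is a unidirectional network with $N$ neurons. Its Jacobian at the origin is zero by Theorem 1. Add the mirror group of Lemma 2 for each of its neurons. This does not change the forward pass. The linear terms in the mirror form of (6) sum to zero because that Jacobian is zero. So the groups add $G_0-G$ to the backward pass up to a constant and a $C^\ell$ error of $O(Ne^{-\gamma d})$. Absorb the constant in $b^x$ and take $d=O(\ln(N/\varepsilon))$ large enough. ■

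Every unidirectional network $F$ is the forward pass of some bidirectional network with the same neurons. So Theorem 2 merges any two unidirectional networks that obey reciprocity.

## III. BIDIRECTIONAL APPROXIMATION RATES

### A. Unidirectional Approximation

We begin with the cost of approximation in one direction. Define the strip $\mathcal S=\{z:|\operatorname{Im}z|<\pi/R\}$.

*Lemma 3:* Fix $r>0$ and $\ell\ge0$. Let $H$ be analytic in $\mathcal S$ and real on the real axis. Suppose that $|H|\le M$ in $\mathcal S$ where $M\ge2$. Then for $0<\varepsilon<1/2$ some scalar network with $O((M/\varepsilon)\ln(M/\varepsilon))$ neurons lies within $\varepsilon$ of $H$ in $C^\ell[-r,r]$.

*Proof:* We may assume that $H$ is analytic on the closed strip. Otherwise replace $H(z)$ with $H(\theta z)$ for $\theta$ just below 1.

Fix a real $s\ne0$. The kernel

$$\coth\frac{R(z-s)}2-\coth\frac{Rz}2$$

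has exactly two poles in the closed strip. The residues are $2/R$ at $s$ and $-2/R$ at $0$. The kernel decays exponentially at both ends of the strip. It equals $\sigma(R(t-s))-\sigma(Rt)$ at both boundary points $z=t\pm i\pi/R$. Integrate its product with $H$ around the strip and use $H(\bar z)=\overline{H(z)}$. This gives

$$H(s)-H(0)=\frac R{2\pi}\int_{-\infty}^{\infty}\operatorname{Im}H(t+i\pi/R)\,\big[\sigma(R(s-t))+\sigma(Rt)\big]\,dt. \tag{7}$$

The bracket and each of its partial derivatives are $O(e^{-R|t|})$ for $|s|\le r$. So we can truncate the integral at $|t|=O(\ln(M/\varepsilon))$ with $C^\ell$ error below $\varepsilon/3$. Divide the remaining range into intervals of length $\delta$. Freeze $t$ inside the bracket on each interval. The added $C^\ell$ error is $O(M\delta)$. Each interval now contributes a constant and one neuron. That neuron has input weight $R$ and output weight at most $RM\delta/(2\pi)$ in modulus. Take $\delta$ to be a small multiple of $\varepsilon/M$. ■

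*Lemma 4:* Let $f$ be $C^\ell$. There are a constant $C$ and unidirectional networks $F_m$ with at most $e^{Cm}$ neurons such that $F_m\to f$ in $C^\ell(X)$ and $\|F_m-f\|_X=o(m^{-\ell})$.

*Proof:* Treat each output coordinate separately. Cut $f$ off smoothly outside a neighborhood of $X$ and extend it periodically. Apply (F3). The resulting trigonometric polynomial has $O(m^I)$ terms of the form $a\cos(\omega\,\theta\cdot x+\beta)$. Here $|\theta|=1$, $a=O(1)$, and $\omega=O(m)$. The function $a\cos(\omega z+\beta)$ is at most $e^{O(m)}$ in modulus on $\mathcal S$. Apply Lemma 3 to each term with $\varepsilon=e^{-m}$ and substitute $s=\theta\cdot x$. ■

*Corollary 1 (Smooth Approximation):* Let $\ell\ge1$. A pair of $C^\ell$ targets is a limit of bidirectional networks in $C^\ell(X)\times C^\ell(Y)$ if and only if $\Delta=0$. The forward passes can all equal $f$ if $f$ is itself a unidirectional network.

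*Proof:* Theorem 1 gives necessity. Suppose that $\Delta=0$. Take $F_m$ and $G_m$ from Lemma 4. Use $F_m=f$ if $f$ is a network. The columns $v_k$ of $DF_m(0)^T-DG_m(0)$ tend to zero. Add $\sum_k(2/R)v_k\,\sigma(Ry_k)$ to $G_m$. This term tends to zero in $C^\ell(Y)$ and makes the pair reciprocal. Apply Theorem 2. ■

### B. The Steepest Slope at the Origin

Targets with $\Delta\ne0$ force the approximation error to have a nonzero slope at the origin. So we must find how steep a uniformly small network can be. Define

$$\lambda(r)=\frac R\pi\,\operatorname{agm}\!\Big(1,\ \coth\frac{Rr}2\Big) \tag{8}$$

where $\operatorname{agm}$ is the arithmetic–geometric mean.

*Lemma 5 (Sharp Slope Bound):* Fix $r>0$ and $\eta>0$. The following hold for all sufficiently large $M$.

(a) Let $h(s)=a_0+a_1s+\sum_jv_j\,\sigma(w_js+b_j)$ have real coefficients with $|w_j|\le R$ and $|a_1|+\sum_j|v_j|\le M$. Then

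$$|h'(0)|\le(\lambda(r)+\eta)(\ln M)\,\|h\|_{[-r,r]}+\eta. \tag{9}$$

(b) Some scalar network $\psi$ with at most $M$ neurons has $\|\psi\|_{[-r,r]}\le1$ and $\psi'(0)\ge(\lambda(r)-\eta)\ln M$.

*Proof:* Both parts use one conformal map. Put $\kappa=\sigma(Rr)\in(0,1)$ and

$$\Omega(\zeta)=\int_0^\zeta\frac{dt}{\sqrt{(\kappa^2-t^2)(1-t^2)}},\qquad L_1=\Omega(\kappa),\qquad L_2=\int_\kappa^1\frac{dt}{\sqrt{(t^2-\kappa^2)(1-t^2)}}.$$

Define

$$\varphi(z)=\sin\frac{\pi\,\Omega(\sigma(Rz))}{2L_1},\qquad \ln\rho=\frac{\pi L_2}{2L_1}.$$

The map $z\mapsto\sigma(Rz)$ sends the upper half of $\mathcal S$ conformally onto the upper half-plane. It sends the real axis onto $(-1,1)$. The Schwarz–Christoffel map $\Omega$ sends that half-plane onto the rectangle $(-L_1,L_1)\times(0,L_2)$. It sends $[-\kappa,\kappa]$ onto the bottom side and the rest of $(-1,1)$ onto the vertical sides. The scaled sine sends the rectangle onto the upper half of $\mathcal E_\rho$ and those three sides onto the major axis.

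Reflection thus extends $\varphi$ to a conformal map from $\mathcal S$ onto $\mathcal E_\rho$. It fixes $0$ and sends $[-r,r]$ onto $[-1,1]$. The chain rule gives $\varphi'(0)=\pi R/(4\kappa L_1)$. Gauss's formula [16] states that $L_2=\pi/(2\operatorname{agm}(1,\kappa))$. So

$$\frac{\varphi'(0)}{\ln\rho}=\frac R{2\kappa L_2}=\lambda(r). \tag{10}$$

We now prove (a). Choose $1<\rho_1<\rho$ with $\varphi'(0)/\ln\rho_1<\lambda(r)+\eta$. The set $\varphi^{-1}(\mathcal E_{\rho_1})$ has compact closure in $\mathcal S$. The functions $\sigma(wz+b)$ are uniformly bounded on it for real $b$ and real $|w|\le R$. So $h\circ\varphi^{-1}-a_0$ is $O(M)$ on $\mathcal E_{\rho_1}$. Fact (F2) bounds the $j$th Chebyshev coefficient of $h\circ\varphi^{-1}$ by $O(M\rho_1^{-j})$ for $j\ge1$.

Truncate that series at degree

$$m=\Big\lceil\frac{\ln M+2\ln\ln M}{\ln\rho_1}\Big\rceil.$$

The tail is $O(1/\ln^2M)$ on $[-1,1]$. Its derivative at $0$ is $O(1/\ln M)$ because $|T_j'(0)|\le j$. Bernstein's inequality for the truncation gives

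$$|h'(0)|\le\varphi'(0)\,m\,\|h\|_{[-r,r]}+O(1/\ln M).$$

This implies (9) for large $M$.

We next prove (b). Let $m\ge3$ be odd. Choose the sign in $H=\pm T_m\circ\varphi$ so that $H'(0)=m\varphi'(0)$. Then $|H|\le1$ on $[-r,r]$ and $|H|\le\rho^m$ on $\mathcal S$. Lemma 3 gives a network with $O(m^2\rho^m)$ neurons that lies within $1/m$ of $H$ in $C^1[-r,r]$. Divide it by $1+1/m$. We can take $m=(1-o(1))\ln M/\ln\rho$ and still use at most $M$ neurons. Equation (10) gives the claimed slope. ■

### C. Uniform Error

Define the best bidirectional error

$$\varepsilon_J=\inf\ \max\{\|F-f\|_X,\ \|G-g\|_Y\}$$

where the infimum runs over networks with at most $J$ hidden neurons.

Suppose that $X$ and $Y$ are Euclidean balls centered at the origin with radii $r_x$ and $r_y$. The two passes can share the defect. Define $\|\Delta\|_*$ as the least $t\ge0$ for which some split $\Delta=\Delta_1+\Delta_2$ obeys

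$$|\text{each row of }\Delta_1|\le\lambda(r_x)\,t\qquad\text{and}\qquad|\text{each column of }\Delta_2|\le\lambda(r_y)\,t. \tag{11}$$

This is a norm. It equals $|\Delta|/(\lambda(r_x)+\lambda(r_y))$ in the scalar case.

*Theorem 3 (Exact Asymptotic Price of Reciprocity):* Let $f$ and $g$ be $C^1$. Let $X$ and $Y$ be centered balls. Then

$$\lim_{J\to\infty}\varepsilon_J\ln J=\|\Delta\|_*.$$

*Proof:* Put $N=\lfloor J/\ln^5J\rfloor$. Then $\ln N\sim\ln J$. Lemma 4 with $\ell=1$ gives unidirectional networks $F_*$ and $G_*$ with at most $N$ neurons each. Their uniform errors are $o(1/\ln J)$. Their defect

$$\Delta^{(J)}=DF_*(0)-DG_*(0)^T$$

tends to $\Delta$.

Consider first the lower bound. Let $(F,G)$ have at most $J$ neurons and error $\varepsilon$. Put

$$\Delta_1=DF_*(0)-DF(0),\qquad\Delta_2=\big(DG(0)-DG_*(0)\big)^T.$$

Theorem 1 gives $\Delta_1+\Delta_2=\Delta^{(J)}$.

Fix an output index $k$ and a unit vector $\theta$. The function $h(s)=(F_*-F)_k(s\theta)$ meets the conditions of Lemma 5(a) with $M=2JR$. Its modulus on $[-r_x,r_x]$ is at most $\varepsilon+o(1/\ln J)$. Its slope at $0$ is the inner product of $\theta$ with the $k$th row of $\Delta_1$. So each row of $\Delta_1$ has length at most

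$$(\lambda(r_x)+o(1))\,\varepsilon\ln J+o(1).$$

The same bound with $r_y$ holds for each column of $\Delta_2$. The $o(1)$ terms do not depend on $(F,G)$. Definition (11) now gives $\liminf\varepsilon_J\ln J\ge\|\Delta\|_*$.

Consider next the upper bound. Take an optimal split $\Delta^{(J)}=\Delta_1+\Delta_2$ in (11). Lemma 5(b) gives a scalar network $\psi$ with at most $N$ neurons, with $\|\psi\|_{[-r_x,r_x]}\le1$, and with $\psi'(0)\ge(\lambda(r_x)-o(1))\ln J$. Let $v$ be the $k$th row of $\Delta_1$. If $v\ne0$ then subtract

$$\frac{|v|}{\psi'(0)}\ \psi\Big(\frac{v\cdot x}{|v|}\Big) \tag{12}$$

from the $k$th output of $F_*$. This term has gradient $v$ at the origin. Its modulus on $X$ is at most $(\|\Delta\|_*+o(1))/\ln J$. It obeys the weight bound for large $J$ because $|v|/\psi'(0)\to0$.

Add the analogous terms for the columns of $\Delta_2$ to the outputs of $G_*$. The corrected networks have $O(N)$ neurons. They are reciprocal because

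$$DF_*(0)-\Delta_1=DG_*(0)^T+\Delta_2.$$

Theorem 2 merges them with added error $1/J$. The merged network has $O(N\ln^4J)\le J$ neurons for large $J$. So $\limsup\varepsilon_J\ln J\le\|\Delta\|_*$. ■

*Corollary 2 (General Domains):* Let $X$ and $Y$ be any domains as in Section II. Then $\varepsilon_J\to0$ for every pair of continuous targets. Targets of class $C^1$ have $\varepsilon_J=\Theta(1/\ln J)$ if $\Delta\ne0$ and $\varepsilon_J=o(1/\ln J)$ if $\Delta=0$.

*Proof:* The error cannot fall when a domain grows. Apply Theorem 3 to centered balls that lie inside the domains and to centered balls that contain them. This proves the $C^1$ claims. Continuous targets are uniform limits of $C^1$ targets on compact sets. ■

### D. Squared Error

Double-regression B-BP minimizes the sum of two squared errors. So define

$$E_J=\inf\Big\{\int_X|F-f|^2\,dx+\int_Y|G-g|^2\,dy\Big\}$$

over networks with at most $J$ hidden neurons. The next result and its proof also hold for sampling densities that are bounded above and are bounded away from zero near the origin.

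*Theorem 4 (Best Joint Squared Error):* Let $f$ and $g$ be $C^\infty$ with $\Delta\ne0$. Put $n=\max(I,K)$. Then $E_J=\Theta\big((\ln J)^{-n-2}\big)$.

*Proof:* Take $N$, $F_*$, and $G_*$ as in the previous proof but use $\ell=n+2$ in Lemma 4. Their uniform errors are $o((\ln J)^{-n-2})$.

Let $(F,G)$ have at most $J$ neurons. Theorem 1 implies that some first partial derivative of $F-F_*$ or $G-G_*$ at the origin exceeds a fixed positive constant in modulus for large $J$. Suppose by symmetry that it is $\partial_1h(0)$ for a coordinate $h$ of $F-F_*$.

Choose a cube $Q=[-a,a]^I\subset X$ with $2aR\sqrt I\le\pi/2$. Then $h-h(0)$ is analytic and $O(J)$ on the complex polydisc of radius $2a$. Truncate the Taylor series of $h$ at degree $m=\lceil2\log_2J\rceil$ in each variable. The resulting polynomial $p$ lies within $O(1/J)$ of $h$ on $Q$ and has the same gradient at the origin.

The orthonormal Legendre polynomials on $[-a,a]$ obey $P_j(0)=O(1)$ and $P_j'(0)=O(j)$. Expand $p$ in their tensor products. The Cauchy–Schwarz inequality gives

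$$|\partial_1p(0)|^2\le O(m^{I+2})\int_Qp^2.$$

So the $L^2(Q)$ norm of $p$ is at least a constant times $(\ln J)^{-(n+2)/2}$. The errors $h-p$ and $F_*-f$ are of smaller order. This proves the lower bound.

Assume by symmetry that $I=n$ for the upper bound. Choose $\omega>0$ so that $X$ lies in a cube of side $2\pi/\omega$. Sum $\sin(\omega\,\alpha\cdot x)$ over all integer vectors $\alpha$ with $1\le\alpha_i\le m$ and with $|\alpha_k|\le m$ for $k\ne i$. The sum has squared $L^2(X)$ norm $O(m^n)$ by orthogonality on the cube. Its gradient at the origin is $\Theta(m^{n+1})$ times the $i$th unit vector. Normalize it so that the gradient equals that unit vector. The squared norm becomes $O(m^{-n-2})$.

Apply Lemma 3 to each sine with $C^1$ accuracy $e^{-m}$. Take $m=\lfloor c\ln J\rfloor$ with $c>0$ small. We get $n$ networks with at most $N$ neurons each and squared norms $O((\ln J)^{-n-2})$. Their gradients at the origin tend to the standard basis. Their output weights tend to zero. So adding bounded linear combinations of them to the outputs of $F_*$ removes the defect exactly and respects the weight bound. Merge the result with $G_*$ by Theorem 2 as before. ■

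## IV. TWO HIDDEN LAYERS

We now show that one more hidden layer removes the price. A four-layer bidirectional network computes

$$F(x)=b^y+U^T\sigma\big(V^T\sigma(W^Tx+b^1)+b^2\big)$$

$$G(y)=b^x+W\sigma\big(V\sigma(Uy+b^2)+b^1\big).$$

Both passes still share every weight and hidden bias. We require length at most $R$ for the columns of $W$, the rows of $U$, and the rows and columns of $V$.

*Theorem 5 (Depth Removes Reciprocity):* Let $F_0$ and $G_0$ be any forward and backward unidirectional networks with $N\ge1$ neurons in total. Let $0<\varepsilon<1/2$. Then some four-layer network with $O(N\ln^6(N/\varepsilon))$ hidden neurons has $\|F-F_0\|_X\le\varepsilon$ and $\|G-G_0\|_Y\le\varepsilon$.

*Proof:* We build a module whose forward pass approximates $F_0$ up to a constant and whose backward pass is constant.

First allow an extra input $x_0$. Put $S_b(s)=\sigma(s+b)-\sigma'(b)s$. Setting $x_0=1$ gives

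$$S_1(w\cdot x)-S_0(w\cdot x+x_0)=(\sigma'(0)-\sigma'(1))\,w\cdot x+\sigma'(0).$$

So

$$\sigma(w\cdot x+b)=S_b(w\cdot x)+\beta\,\big[S_1(w\cdot x)-S_0(w\cdot x+x_0)\big]+\text{constant} \tag{13}$$

where $\beta=\sigma'(b)/(\sigma'(0)-\sigma'(1))$ lies in $[0,5]$.

Apply (13) to each neuron of $F_0$. Split $\beta$ into five equal parts. Replace each $S$ term with its one-way group from Lemma 2. This gives a three-layer network on the inputs $(x,x_0)$ with $O(Nd^4)$ neurons. Its output weights have length at most $R$. Its input weights $w_j'$ have length at most $R+1$. Its hidden neurons contribute zero in the backward direction. Its forward pass at $x_0=1$ equals $F_0$ up to a constant and an error $O(Ne^{-\gamma d})$ on a fixed neighborhood of $X$. These neurons form the second hidden layer.

The first hidden layer has the neurons $\sigma(iRx_k/q)$ for $0\le i\le q$ and $1\le k\le I$. It also has the constant neuron $\sigma(1)$. Lemma 1 with $b=0$ gives

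$$x_k=\frac2R\sum_ic_i\,\sigma(iRx_k/q)+O(e^{-\gamma d}). \tag{14}$$

So a matrix $\Lambda$ of Frobenius norm $O(d^2)$ maps the first-layer activations to $(\tilde x,1)$ with $|\tilde x-x|=O(e^{-\gamma d})$ on $X$. Let the $j$th column of $V$ be $\Lambda^Tw_j'$. The forward error remains $O(Ne^{-\gamma d})$ because $F_0$ has Lipschitz constant $O(N)$. The backward signal into the first hidden layer is $\Lambda^T0=0$. So the backward pass is constant.

It remains to bound $V$. Replace each first-layer neuron with $\nu$ copies and divide its row of $V$ by $\nu$. The forward pass does not change. The backward pass stays constant. The columns of $V$ now have length $O(d^2/\sqrt\nu)$. The rows have length $O(\sqrt N\,d^4/\nu)$. Both are at most $R$ for some $\nu=O(Nd^4)$. The module then has $O(Nd^6)$ neurons.

Build the mirror module for $G_0$. Place the two modules side by side so that $V$ is block diagonal. Absorb all constants in $b^x$ and $b^y$. Take $d=O(\ln(N/\varepsilon))$ large enough. ■

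The first step of this proof gives a second remedy. A constant input shifts the hidden biases in the forward direction only. So three-layer networks with separate forward and backward hidden biases also avoid the obstruction at polylogarithmic overhead.

## V. LINEAR MAPS AND EXAMPLES

Let $A$ be an invertible $n\times n$ matrix. Take $f(x)=Ax$ and $g(y)=A^{-1}y$. Let $X$ be the unit ball and let $Y=AX$. The defect $A-(A^{-1})^T$ vanishes just when $A$ is orthogonal.

*Corollary 3 (Linear Dichotomy):* The four counts in Table I hold as $\varepsilon\to0$.

*Proof:* Substitute (14) into $Ax$ and split the output weights into pieces of length at most $R$. This gives a unidirectional network with $O(d^2)$ neurons and error $O(e^{-\gamma d})$. Its Jacobian at the origin is exactly $A$ because $e_0'(0)=0$. Do the same for $A^{-1}$. This proves the first row. Theorem 2 then gives the second row and Theorem 5 gives the fourth. Corollary 2 gives the third. ■

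The doubling map $A=2\,\mathrm{Id}$ has $r_x=1$, $r_y=2$, and $\Delta=\frac32\mathrm{Id}$. One diagonal entry of a split in (11) forces $(\lambda(1)+\lambda(2))\,t\ge3/2$. Multiples of the identity attain this bound. So the least number of hidden neurons for accuracy $\varepsilon$ is

$$\exp\left(\frac{c+o(1)}{\varepsilon}\right),\qquad c=\frac{3\pi}{2R\,\big[\operatorname{agm}(1,\coth\frac R2)+\operatorname{agm}(1,\coth R)\big]}$$

in every fixed dimension. The constant is about $1.76$ when $R=1$.

Large weights can replace neurons. The next result lets $R$ vary.

*Corollary 4 (Weight–Width Tradeoff):* Suppose that $A$ is not orthogonal. Then

$$\varepsilon_J\ge\frac{c_A}{R\ln(JR)}$$

for all $R\ge1$ and $J\ge2$ with a constant $c_A>0$ that depends only on $A$. Conversely $2n$ neurons achieve error $O(1/R)$ as $R\to\infty$.

*Proof:* Let both domains contain the centered ball of radius $r$. Let a network have error $\varepsilon$. Theorem 1 shows that some coordinate of $F-f$ or $G-g$ has a slope at the origin of modulus at least $\frac12\max_{k,i}|\Delta_{ki}|$ along a coordinate axis. Call its restriction to that axis $h$.

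The function $Rh(s/R)$ has the same slope at $0$. Its modulus is at most $R\varepsilon$ on $[-r,r]$. Its input weights are at most 1. Apply Lemma 5(a) with weight bound 1, a small fixed $\eta$, and $M=C_AJR^2$ for a large constant $C_A$. This gives the lower bound.

Let $v_k$ be the $k$th row of $A^{-1}$ and let $\mathbf e_k$ be the $k$th unit vector. The $n$ neurons $(R\mathbf e_k,\,0,\,2v_k/R)$ contribute $A^{-1}y+O(R^{-2})$ backward and $O(1/R)$ forward. Add the $n$ mirror neurons for $A$. ■

The regression example of [1] also violates reciprocity. Its target is $f(x)=0.5\sigma(6x+3)+0.5\sigma(4x-1.2)$ on $[-1.5,1.5]$. Here $f(-0.18)=0$. So

$$f'(0)=3\sigma'(3)+2\sigma'(1.2)\approx0.983,\qquad(f^{-1})'(0)=\frac1{5\sigma'(1.92)}\approx0.897.$$

Two hidden neurons represent $f$ exactly in the forward direction if $R\ge6$. Yet Corollary 2 shows that a three-layer network needs $\exp\Theta(1/\varepsilon)$ neurons to approximate both $f$ and $f^{-1}$ for each fixed $R$. The simulation in [1] used six hidden layers and so did not face this bound.

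## VI. CONCLUSION

The forward pass of a three-layer bidirectional logistic network fixes the Jacobian of the backward pass at the origin. It places no other limit on smooth approximation. That one matrix determines the leading uniform error under a weight bound whenever the targets violate reciprocity. It also makes the best joint squared error decay only as a power of $1/\ln J$. These bounds apply to every training algorithm that respects the weight bound. They rely on shared hidden biases and on domains that surround the origin. Separate biases or a second hidden layer remove them.

Some questions remain open. We found the exact constant only for uniform error on balls. Other domains and squared error should have constants of their own. The powers of the logarithm in Theorems 2 and 5 may not be optimal. We also do not know whether B-BP training finds the efficient four-layer solutions or how quickly it drives up the weights when it has only one hidden layer.
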